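# The Exponent of the Dimension in Finite-Precision Stochastic Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex stochastic zeroth-order optimization (S-ZOO) with $L$-smooth costs and a minimizer of 1-norm at most $R$. With an exact oracle, a number of queries logarithmic in the dimension $d$ suffices. Liu and Yang observed that their algorithm loses this guarantee when $d$ is large relative to machine precision. We ask whether every algorithm must lose it, and what the complexity then becomes. Suppose that query points lie on a grid of spacing $h$ and that values carry errors of at most $\Delta$. At accuracy $\epsilon$, the answer is governed by $\tau=LRh/\epsilon+2LR^2\Delta/\epsilon^2$. For small $\tau$, finite precision adds $\tau^2d$ queries up to logarithmic factors, and this is optimal. For $h=0$, any fixed non-integer $\tau$ and small $\epsilon/(LR^2)$, the complexity is $\Theta(d^{\lceil\tau\rceil})$, apart from a factor $\ln d$ for stochastic costs. The exponent of the dimension is thus a staircase, and we locate its steps with the sharp constant.

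## 1 Introduction

Methods that perturb all $d$ variables at once usually control their bias by shrinking the perturbation as $d$ grows. A finite-precision oracle cannot resolve arbitrarily small perturbations. We determine what this costs for the problem

$$\min_{x\in\mathbb R^d}\{F(x):=\mathbb E[f(x,\xi)]\},\qquad d\ge3. \tag{1}$$

The first three assumptions are those of Liu and Yang [13]. The fourth replaces their exact oracle.

**Assumption 1.** Independent copies of $\xi$ can be drawn. For all $x$, $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$, where $\sigma\geq0$.

**Assumption 2.** $F$ is convex, and $\nabla f(\cdot,\xi)$ is $L$-Lipschitz for almost every $\xi$.

**Assumption 3.** $F$ has a minimizer $x^*$ with $\|x^*\|_1\le R$.

**Assumption 4.** A query consists of a drawn sample $\xi$ and a point $x\in h\mathbb Z^d$ (any $x\in\mathbb R^d$ if $h=0$). The oracle returns $\tilde f(x,\xi)$ with $|\tilde f(x,\xi)-f(x,\xi)|\le\Delta$. The error may depend on everything that has happened so far.

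Gradients need not be sparse or compressible, and $f(\cdot,\xi)$ need not be convex. The algorithm's own arithmetic is exact.

Let $Q$ be the least $N$ such that some randomized algorithm, using at most $N$ queries, returns $\hat x\in\mathbb R^d$ with $\mathbb E[F(\hat x)-F(x^*)]\le\epsilon$ for every admissible problem and oracle. We assume $\epsilon\le LR^2/2$, since otherwise $\hat x=0$ suffices. Put

$$\tau:=\frac{LRh}{\epsilon}+\frac{2LR^2\Delta}{\epsilon^2},\qquad N_0:=\frac{LR^2}{\epsilon}+\frac{\sigma^2R^2}{\epsilon^2}. \tag{2}$$

The algorithm of [13] uses perturbations of size $O(1/(Kd))$, where $K$ is its iteration count. Its authors point out that machine precision therefore limits the admissible dimension. Their analysis does not say whether this limit belongs to the algorithm or to the problem.

Bounded evaluation errors have mostly been studied on Euclidean domains. Singer and Vondrák [18] and Risteski and Li [16] showed that errors which vanish as $d\to\infty$ can already rule out polynomial complexity. For smooth objectives, Pasechnyuk-Vilensky et al. [15] place this barrier at $\epsilon^{3/2}/(R\sqrt{Ld})+\epsilon/d$, up to logarithms. Closest to our setting, Loginov et al. [14] treat the $\ell_1$-ball under smoothness of order $\beta>2$. They show that errors of order $\epsilon^{\beta/(\beta-1)}$ are tolerated with nearly linear complexity in $d$.

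Under Assumption 3 we find that polynomial complexity survives errors that do not vanish with $d$, and that the error level determines the degree of the polynomial. To our knowledge, neither this degree nor the optimal sublinear complexity was previously known. Table 1 summarizes the results.

**Table 1.** Query complexity under Assumptions 1–3. The notation $\tilde O$ hides logarithms. In the last row, $d\to\infty$ with the other parameters fixed.

| Result | Precision | Complexity |
|---|---|---|
| [13] | exact values, perturbations $O(1/(Kd))$ | $O(\epsilon^{-3}\ln d)$ |
| Theorem 1 | $0<\tau\le2^{-7}$ | $\tilde O(N_0+\tau^2d)$ |
| Theorem 2 | $0<\tau\le1$ | $\Omega(\tau^2d/\ln d)$ |
| Corollary 1 | $h=0$, $\tau$ not an integer, $\epsilon/(LR^2)$ small | $\Theta(d^{\lceil\tau\rceil})$; at most $\ln d$ times more if $\sigma>0$ |

Several ingredients are borrowed. Sign perturbations combined with $\ell_1$ mirror descent appear in [8, 17], and we claim no novelty for the term $N_0$. Our estimator applies the telescoping of multilevel Monte Carlo [9] to subsets of coordinates. The weight update is related to [6, 7]. Round-robin elimination is a known tool for imprecise comparisons [1], and the decomposition of $x^*$ in Theorem 3 is familiar from sparse recovery [5]. Lemma 2 is a variant of the adaptive sensing bounds in [2], and Theorem 4 uses the decoy-oracle argument of [15, 16, 18].

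### 1.1 Outline

Section 2 constructs a gradient estimator whose perturbation size does not shrink with $d$. Section 3 presents the algorithms. Section 4 proves the upper and lower bounds, and Section 5 concludes. Two proofs are deferred to Appendix A.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $[d]=\{1,\dots,d\}$, and $t_+=\max\{t,0\}$. The vector $u_B$ agrees with $u$ on $B$ and vanishes elsewhere. The vertex set of the $\ell_1$-ball is $\mathcal V=\{\pm Re_i:i\in[d]\}$, and $F^*=F(x^*)$. We use the standard inequalities

$$\|\nabla F(x)\|^2\le2L(F(x)-F^*),\qquad F(0)-F^*\le LR^2/2. \tag{3}$$

## 2 Gradient approximation via nested random subsets

A dense perturbation of fixed size has a large bias. A sparse one has a large variance in coordinates where the gradient is large. We combine perturbations of all intermediate densities so that both effects are controlled.

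Fix $x$, $\xi$, a size $\delta>0$ and an integer $n\ge0$. Draw $u$ uniformly from $\{-1,1\}^d$ and let $B_0=[d]$. For $\ell=0,\dots,n$, compute

$$D_\ell=\frac{\tilde f(x+\delta u_{B_\ell},\xi)-\tilde f(x-\delta u_{B_\ell},\xi)}{2\delta}.$$

After observing $D_\ell$, form $B_{\ell+1}$ by keeping each element of $B_\ell$ independently with probability $1/2$. With $w_{\ell,i}=2^\ell\mathbb 1\{i\in B_\ell\}$, define

$$G_i=u_i\Big[D_0+\sum_{\ell=1}^nw_{\ell,i}(D_\ell-D_{\ell-1})\Big],\qquad i\in[d]. \tag{4}$$

This takes $2(n+1)$ queries.

**Lemma 1.** Let $g=\nabla f(x,\xi)$ and $\beta=2L\delta\sqrt{1+2^{-n}d}+\Delta/\delta$. Conditionally on $x$, $\xi$ and the past, every $i$ satisfies

$$|\mathbb EG_i-g_i|\le\beta,\qquad \mathbb EG_i^2\le14(n+1)\big(\|g\|^2+2^n\beta^2\big).$$

*Proof.* We suppress $\xi$. For a fixed set $B$, let

$$\varphi(u)=\frac{f(x+\delta u_B)-f(x)}{\delta}-\langle g,u_B\rangle,\qquad r_B=\frac{\varphi(u)-\varphi(-u)}2.$$

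Let $u^{(l)}$ be $u$ with its $l$-th sign flipped. For $l\in B$, smoothness gives

$$\tfrac12|\varphi(u)-\varphi(u^{(l)})|\le|\nabla_lf(x+\delta u_B)-g_l|+L\delta.$$

The squares of these quantities sum to at most $4L^2\delta^2|B|$. Since $r_B$ is the odd part of $\varphi$, the Poincaré inequality on the discrete cube yields $\mathbb Er_B^2\le\operatorname{Var}\varphi\le4L^2\delta^2|B|$.

Fix $i$, write $w_\ell=w_{\ell,i}$, and put $E_\ell=D_\ell-u_ig_i$. Summation by parts gives

$$G_i-g_i=u_iw_nE_n-\sum_{\ell=0}^{n-1}u_i(w_{\ell+1}-w_\ell)E_\ell. \tag{5}$$

Here $w_{\ell+1}-w_\ell=\pm w_\ell$, with a fair sign drawn after $E_\ell$ is determined. The terms of the sum are therefore martingale differences.

On the event $i\in B_\ell$,

$$E_\ell=\sum_{l\in B_\ell\setminus\{i\}}u_lg_l+r_{B_\ell}+o_\ell,\qquad|o_\ell|\le\Delta/\delta.$$

The signs are independent of $B_\ell$, and $\mathbb E[\,|B_\ell|\mid i\in B_\ell]\le1+2^{-\ell}d$. By (5), the bias equals $\mathbb E[u_i(r_{B_n}+o_n)\mid i\in B_n]$, which is at most $\beta$ in absolute value. Moreover,

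$$\mathbb E[w_\ell^2E_\ell^2]=2^\ell\,\mathbb E[E_\ell^2\mid i\in B_\ell]\le3\Big(\|g\|^2+4L^2\delta^2(2^\ell+d)+\frac{2^\ell\Delta^2}{\delta^2}\Big)\le3(\|g\|^2+2^n\beta^2).$$

Orthogonality of the martingale differences gives $\mathbb E(G_i-g_i)^2\le6(n+1)(\|g\|^2+2^n\beta^2)$. The second claim follows. ∎

## 3 The proposed algorithms

Algorithm 1 is intended for small $\tau$. It uses the positive function $\pi(t)=1-t+t^2/2$.

> **Algorithm 1** (fine precision).
>
> **Initialization.** Choose $\delta,n,\gamma,K$. Let $q^1$ be the uniform distribution on $\mathcal V$.
>
> **For** $k=1,\dots,K$:
>
> *Step 1.* Set $x^k=\sum_vq^k_vv$. Round each coordinate, without bias, to one of the two neighboring multiples of $h$, obtaining $\bar x^k$. If $h=0$, set $\bar x^k=x^k$.
>
> *Step 2.* Draw a fresh sample and compute $G^k$ at $\bar x^k$ by (4).
>
> *Step 3.* Set $q^{k+1}_v\propto q_v^k\,\pi(\gamma\langle G^k,v\rangle)$.
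>
> **Output.** $\bar x^Y$, with $Y$ uniform on $[K]$.

For larger $\tau$, the effect of moving one coordinate can be hidden by the oracle error, so we test sets of coordinates. Let $h=0$. Fix an integer $j\ge1$ and numbers $\bar\Delta>\Delta$ and $\lambda>0$, and set

$$K=\lfloor L^2R^2/\lambda^2\rfloor+1,\qquad\delta=\sqrt{2\bar\Delta/(Lj)}.$$

A *comparison* of $x$ with $y$ is an estimate of $F(x)-F(y)$. It is *correct* if its error is at most $2\bar\Delta$. When $\sigma=0$, two queries with one sample give a correct comparison.

> **Algorithm 2** (coarse precision).
>
> **For** each $H\subset[d]$ with $|H|<j$, build a tree of points with root $0$ and depth $K$. At each node $b$ of depth less than $K$:
>
> *Step 1.* Run Algorithm 3 with input $(b,\,j-|H|)$, obtaining $C$.
>
> *Step 2.* Create the children $b\pm(\lambda/L)e_i$ for all $i\in H\cup\operatorname{supp}(b)\cup C$.
>
> **Output.** Compare every node of every tree with $0$, and return a node with the smallest result.

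> **Algorithm 3** (tournament subroutine).
>
> **Input.** A point $b$ and an integer $m\in[j]$.
>
> *Step 1.* Let $\mathcal P=\{v\in\{0,\pm1\}^d:1\le\|v\|_0\le m\}$.
>
> *Step 2.* While $\mathcal P$ contains $2K+2$ vectors with pairwise disjoint supports, choose such vectors and play one match between each pair $v,v'$. The vector $v$ wins if the comparison of $b+\delta(v-v')$ with $b-\delta(v-v')$ is positive; otherwise $v'$ wins. Then delete from $\mathcal P$ one vector with at least $K+1$ losses.
>
> **Output.** The union $C$ of the supports of a maximal disjointly supported subfamily of $\mathcal P$.

A vector to delete always exists, because the average number of losses is $K+1/2$.

Two features lead to the sharp constant. A match moves along $v$ and $v'$ simultaneously, so the error of only one comparison is incurred. The subroutine also ranks directions instead of estimating their slopes. This suffices because nearly all disjointly supported opponents have a slope close to zero.

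**Proposition 1.** Algorithm 3 makes at most $(2K+2)^2(2d+1)^m$ comparisons, and $|C|\le j(2K+1)$. If its comparisons are correct and $g=\nabla F(b)$ satisfies $\|g\|\le LR$, then

$$\sum_{i\in T}|g_i|\le\sqrt{2L\bar\Delta j}+j\lambda\qquad\text{for all }T\subset[d]\setminus C\text{ with }|T|\le m.$$

*Proof.* See Appendix A.1. ∎

## 4 Main complexity results

We treat small $\tau$ in Section 4.1 and general $\tau$ in Section 4.2. Absolute constants are not optimized, except for the constant 2 in (2).

### 4.1 Complexity at fine precision

Let $\delta$ be the least positive multiple of $h$ that is at least $8R\Delta/\epsilon$. If $h=0$, let $\delta=8R\Delta/\epsilon$. Set

$$\begin{aligned}n&=\lceil\log_2\max\{1,2^{13}\tau^2d\}\rceil,& V&=\sigma^2+2L\epsilon+\frac{2^n\epsilon^2}{16R^2},\\ \gamma&=\frac{\epsilon}{112(n+1)R^2V},& K&=\Big\lceil\frac{4\ln(2d)}{\gamma\epsilon}\Big\rceil.\end{aligned}\tag{6}$$

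**Theorem 1.** Suppose that Assumptions 1–4 hold and $0<\tau\le2^{-7}$. With the parameters (6), Algorithm 1 satisfies $\mathbb E[F(\bar x^Y)-F^*]\le\epsilon$. Consequently, for an absolute constant $C_1$,

$$Q\le C_1(N_0+\tau^2d)\ln^2(2+\tau^2d)\ln d.$$

*Proof.* All query points lie on the grid. We have $LR\delta\le4\tau\epsilon$ and $R\Delta/\delta\le\epsilon/8$, so

$$R\beta\le8\epsilon\sqrt{2^{-14}+2^{-13}}+\epsilon/8\le\epsilon/4.$$

Since $\pi(t)\pi(-t)=1+t^4/4\ge1$,

$$-t-t^2/2\le\ln\pi(t)\le-t+t^2/2\qquad\text{for all real }t.$$

Put $c_{k,v}=\langle G^k,v\rangle$. The total unnormalized weight after $K$ updates is at least the weight of any single $v\in\mathcal V$. Taking logarithms gives

$$\sum_k\langle G^k,x^k-v\rangle\le\frac{\ln(2d)}\gamma+\frac\gamma2\sum_k\Big(\sum_{v'}q^k_{v'}c_{k,v'}^2+c_{k,v}^2\Big). \tag{7}$$

We average (7) over a distribution on $\mathcal V$ with mean $x^*$ and take expectations.

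Let $a_k=\mathbb E[F(\bar x^k)-F^*]$. Unbiased rounding gives $\mathbb E[\|\bar x^k-x^k\|^2\mid x^k]\le h\|x^k\|_1\le hR$. Hence

$$\mathbb E\langle\nabla F(\bar x^k),x^k-\bar x^k\rangle=\mathbb E\langle\nabla F(\bar x^k)-\nabla F(x^k),x^k-\bar x^k\rangle\ge-LhR\ge-\epsilon/128.$$

By convexity and Lemma 1, $\mathbb E\langle G^k,x^k-x^*\rangle\ge a_k-\epsilon/128-\epsilon/2$. By Lemma 1 and (3), each of the two terms in parentheses in (7) has expectation at most $14(n+1)R^2[V+2L(a_k-\epsilon)]$.

For $\bar a=K^{-1}\sum_ka_k$ we therefore obtain

$$\bar a\le\Big(\frac1{128}+\frac12+\frac14+\frac18\Big)\epsilon+\frac{L\epsilon}{4V}(\bar a-\epsilon).$$

As $L\epsilon/(4V)\le1/8$, this forces $\bar a\le\epsilon$. The number of queries is $2(n+1)K$, and $2^n\le1+2^{14}\tau^2d$. ∎

The matching lower bound rests on a fact about Gaussian vectors.

**Lemma 2.** Let $z\ge1$ and $1\le N\le d/(8000z^2)$. Let $J$ be uniform on $[d]$, let $Z_J=z$, and let the other entries of $Z$ be independent standard normal variables. Any estimate $\hat J$ based on $N$ adaptive exact linear measurements of $Z$ has $\mathbb P[\hat J\ne J]\ge0.84$.

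*Proof.* See Appendix A.2. ∎

**Theorem 2.** Suppose $\epsilon\le LR^2/32$ and $0<\tau\le1$. Then $Q\ge c_1\tau^2d/\ln d$ for an absolute constant $c_1>0$. This holds even for deterministic, separable, strongly convex costs with a 1-sparse minimizer.

*Proof.* Put $\mu=8\epsilon/R^2\le L/4$, $p=\mu R$ and $\rho=\max\{h,\Delta/p\}$. Then $\tau=8Lh/p+128L\Delta/p^2\le136L\rho/p$. Define

$$\psi(t)=\frac\mu2t^2-pt,\qquad\chi(t)=pt\,(1-|t|/\rho)_+^2,\qquad\zeta(t)=\psi(t)+\chi(t)-\frac L4t^2.$$

At every admissible query coordinate we have $|\chi|\le\Delta$. Indeed, $\chi$ vanishes on $h\mathbb Z$ if $\rho=h$, and $|\chi|\le p\rho=\Delta$ otherwise. Also $\zeta(0)=\zeta'(0)=0$, and $\zeta'$ is Lipschitz with constant $L/2+4p/\rho\le545L/\tau$.

Take $z=4360\sqrt{\ln d}/\tau$, and draw $(J,Z)$ as in Lemma 2. Let

$$\tilde F(x)=\sum_{i=1}^d\Big[\frac L4x_i^2+\frac{Z_i}z\zeta(x_i)\Big],\qquad F(x)=\tilde F(x)-\chi(x_J).$$

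The oracle that returns $\tilde F$ satisfies Assumption 4 for $F$. Each of its answers is a known constant plus a linear measurement of $Z$.

With probability at least $1-2/d$, we have $|Z_i|\le2\sqrt{\ln d}$ for all $i\ne J$. On this event, each summand with $i\neq J$ has curvature in $[L/4,3L/4]$ and is minimized at $0$. The $J$-th summand of $F$ is $\psi$. Thus $F$ is $L$-smooth and $\mu$-strongly convex, with minimizer $Re_J$.

Let $\hat J$ index a largest entry of the output $\hat x$. If $\hat J\ne J$, then $\|\hat x-Re_J\|^2\ge R^2/2$, so $F(\hat x)-F^*\ge2\epsilon$.

Suppose the algorithm uses $N$ queries with $1\le N\le d/(8000z^2)$, so that $d\geq8000$. By Lemma 2, with probability at least $0.8$ the instance is admissible and $\hat J\ne J$. Some admissible instance therefore has expected gap at least $1.6\epsilon$. Finally, $Q\ge1$, as the two functions $\frac L2\|x\mp Re_1\|^2$ show. ∎

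**Remark 1.**

- Up to logarithms, a budget of $N_0$ queries suffices exactly when $d\lesssim N_0/\tau^2$. A limit on the dimension is therefore inherent in the problem.
- For $\Delta=0$, this limit is $(\sigma^2+L\epsilon)/(Lh)^2$. It is quadratic in the inverse precision, whereas the limit stated in [13] is linear.
- A grid also imposes an accuracy floor. Suppose $h\le R$ and $d\ge k:=\lfloor R/h\rfloor$. The admissible functions
$$F_\pm(x)=\frac L4\|x\|^2\pm\frac{Lh^2}{4\pi^2}\sum_{i\le k}\sin(\pi x_i/h)$$
agree on the grid, and their sum is nonnegative. Each has minimum at most $-\|\nabla F_\pm(0)\|^2/(2L)\le-LRh/(64\pi^2)$. Hence $Q=\infty$ for $\epsilon<LRh/(64\pi^2)$. This is why we take $h=0$ when $\tau$ may be large.

### 4.2 Complexity at coarse precision

In this subsection $h=0$ and $\Delta>0$, so $\tau=2LR^2\Delta/\epsilon^2$.

**Theorem 3.** Suppose that Assumptions 1–4 hold and that an integer $j\ge1$ satisfies

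$$R\sqrt{2L\Delta/j}+4\Delta<\epsilon. \tag{8}$$

Then $Q\le C_2d^j$ if $\sigma=0$, and $Q\le C_2d^j\ln d$ in general. The constant $C_2$ does not depend on $d$.

*Proof.* Choose $\bar\Delta>\Delta$ and $\lambda>0$ with $R\sqrt{2L\bar\Delta/j}+4\bar\Delta+4\lambda R\le\epsilon$, and run Algorithm 2.

By Proposition 1, the number of nodes in each tree is bounded independently of $d$. There are at most $d^s$ sets $H$ of size $s$, and each of their nodes requires $O(d^{j-s})$ comparisons. The total is $O(d^j)$.

Assume for now that all comparisons are correct. Consider the tree for

$$H=\{i:|x_i^*|>R/j\},$$

which has $|H|<j$. With $m=j-|H|$,

$$\|x^*_{H^c}\|_\infty\le R/j,\qquad\|x^*_{H^c}\|_1\le mR/j. \tag{9}$$

Let $\Phi=F+\lambda\|\cdot\|_1$. Starting at the root, move to a child whenever doing so decreases $\Phi$ by at least $\lambda^2/(2L)$. By (3), this path stops at a node $b$ of depth less than $K$. Since $F(b)\le\Phi(b)\le F(0)$, the gradient $g=\nabla F(b)$ satisfies $\|g\|\le LR$.

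Put $I=H\cup\operatorname{supp}(b)\cup C$. Because the path stops at $b$, two properties hold.

1. For $i\in I$, we have $|g_i|\le2\lambda$. Otherwise a step against the sign of $g_i$ would change $\Phi$ by at most $(-2\lambda+\lambda+\lambda/2)\lambda/L=-\lambda^2/(2L)$.
2. For $i\in\operatorname{supp}(b)$, we have $g_ib_i<0$. Otherwise, since $|b_i|\ge\lambda/L$, a step toward zero would change $\Phi$ by at most $(-\lambda+\lambda/2)\lambda/L=-\lambda^2/(2L)$.

Convexity, (9) and Proposition 1 now give

$$\begin{aligned}F(b)-F^*&\le\langle g,b\rangle-\langle g,x^*\rangle\\&\le2\lambda R+\frac Rj\max_{T\cap I=\emptyset,\ |T|\le m}\ \sum_{i\in T}|g_i|\ \le\ R\sqrt{2L\bar\Delta/j}+3\lambda R.\end{aligned}$$

The final selection loses at most $4\bar\Delta$, so the output has gap at most $\epsilon-\lambda R$. This proves the case $\sigma=0$.

Now let $\sigma>0$. Integrating the gradient along a segment shows that $f(x,\xi)-f(y,\xi)$ has variance at most $\sigma^2\|x-y\|^2$. All queried points have 1-norm at most $K\lambda/L+2j\delta$, which does not depend on $d$. By Chebyshev's inequality, a batch of size independent of $d$ therefore estimates $F(x)-F(y)$ within $2\bar\Delta$ with probability at least $3/4$. This holds for any oracle errors, since they shift a batch mean by at most $2\Delta$.

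Taking medians of $O(\ln d)$ batches makes all comparisons correct, except with an arbitrarily small prescribed constant probability. The output always has gap at most $L(K\lambda/L+R)^2/2$. Failures can thus be made to contribute at most $\lambda R$ to the expected gap. ∎

The converse shows that the leading term of (8) cannot be reduced. Define

$$\theta=\max\Big\{\sqrt{\Delta/\epsilon},\ \frac\epsilon{LR^2}\Big\},\qquad P=\frac{LR^2}\Delta.$$

**Theorem 4.** Suppose $\theta\le1/20$, and let $j\ge1$ be an integer with $j-1\le(1-12\theta)\tau$. Then, even for deterministic costs,

$$Q+1>\frac\theta2\Big(\frac d{33P^3}\Big)^j.$$

*Proof.* We hide a descent direction on a random set of $k$ coordinates. The direction will be invisible to any query that moves fewer than $j$ of them appreciably. Set

$$m=j-1,\qquad k=\Big\lceil\frac{\theta LR^2}\epsilon\Big\rceil,\qquad L_0=(1-\theta)L,\qquad p=\frac\epsilon{(1-5\theta)R}.$$

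Since $\theta LR^2/\epsilon\ge1$, we have $k\le2\theta LR^2/\epsilon$. Together with $\Delta\le\theta^2\epsilon$ and $1-12\theta\le(1-5\theta)^2(1-\theta)^2$, this gives

$$m\le2\theta k,\qquad kp\le3\theta L_0R,\qquad\frac{mp^2}{2L_0}\le(1-\theta)\Delta,\qquad k\le\frac P{4000}. \tag{10}$$

We may assume $d\ge k$, as otherwise the claim is trivial.

**Step 1: the hidden block.** Let $c=R/k-p/L_0\ge0$. For $y\in[0,p]^k$ and $t\in\mathbb R^k$, define

$$\Gamma(y)=\frac{\|y-p\mathbf 1\|^2}{2L_0}+c\Big((k-m)p-\sum_iy_i\Big)_+,\qquad\Psi(t)=\max_{y\in[0,p]^k}\{\langle y,t\rangle-\Gamma(y)\}.$$

The function $\Gamma$ is $1/L_0$-strongly convex. Hence $\Psi$ is convex and $L_0$-smooth, and its gradient lies in $[0,p]^k$.

We have $\Psi\ge-\Gamma(0)$ everywhere, with equality at $t^*=\nabla\Gamma(0)=-(R/k)\mathbf 1$. By (10),

$$\Gamma(0)\ge pR\Big(1-\frac mk\Big)-\frac{kp^2}{2L_0}\ge(1-3.5\theta)pR\ge(1+1.5\theta)\epsilon. \tag{11}$$

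For scalar $s$, let

$$\phi(s)=\max_{0\le y\le p}\Big\{ys-\frac{y^2}{2L_0}\Big\},\qquad\psi(s)=\max_{0\le y\le p}\Big\{ys-\frac{(y-p)^2}{2L_0}\Big\}.$$

Both functions vanish at $0$, and $|\psi-\phi|\le p^2/(2L_0)$. The function $\phi$ is nonnegative, convex and $L_0$-smooth.

If $\|t\|_0\le m$, then $\Psi(t)=\sum_i\psi(t_i)$. To see this, drop the second term of $\Gamma$. The resulting maximizer has $y_i=p$ wherever $t_i=0$, so the dropped term vanishes at that maximizer.

Put $U(t)=\Psi(t)-\sum_i\phi(t_i)$. Then $U(0)=0$, the partial derivatives of $U$ lie in $[-p,p]$, and $|U(t)|\le(1-\theta)\Delta$ whenever $\|t\|_0\le m$. Let $\nu=\Delta/(3LR)$, so that $kp\nu\le\theta\Delta$. It follows that

$$|U(t)|\le\Delta\quad\text{whenever at most }m\text{ entries of }t\text{ exceed }\nu\text{ in absolute value.} \tag{12}$$

**Step 2: making distant queries uninformative.** For $S\subset[d]$ of size $k$, let $U_S(x)=U((x_i)_{i\in S})$ and $F_0(x)=\sum_{i=1}^d\phi(x_i)$. Both $F_0$ and $F_0+U_S$ are convex and $L_0$-smooth. The function $U_S$ is $A$-Lipschitz with $A=kp\le3\theta LR$.

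With $r=20R$, define

$$W(x)=2A\sqrt{\|x\|^2+r^2}-5Ar,\qquad M(s,s')=s'+\omega(s-s'),$$

where $\omega(s)=(s+Ar)^2/(4Ar)$ for $|s|\le Ar$ and $\omega(s)=s_+$ otherwise. The function $M$ is convex, and it is nondecreasing and 1-Lipschitz in each argument. It satisfies $M(s,s')\ge\max\{s,s'\}$, with equality if $|s-s'|\ge Ar$. Set

$$F_S=F_0+M(U_S,W)=M(F_0+U_S,\,F_0+W),\qquad\tilde F=F_0+M(0,W)\ge0.$$

The second expression for $F_S$ shows that it is convex. Its gradient is

$$\alpha\nabla(F_0+U_S)+(1-\alpha)\nabla(F_0+W),\qquad\alpha=\omega'(U_S-W)\in[0,1].$$

Here $\alpha$ is $3/(2r)$-Lipschitz, $\|\nabla U_S-\nabla W\|\le3A$, and $\nabla W$ is $2A/r$-Lipschitz. Thus $\nabla F_S$ has Lipschitz constant at most $L_0+6.5A/r\le L$.

Let $x^S$ equal $-R/k$ on $S$ and zero elsewhere, so $\|x^S\|_1=R$. At this point, $U_S-W\ge(4-2\sqrt2)Ar\ge Ar$, and hence $F_S(x^S)=-\Gamma(0)$. Since $F_S\ge F_0+U_S\ge-\Gamma(0)$ everywhere, $x^S$ is a minimizer. Therefore $F_S$ is admissible.

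Finally, $|F_S-\tilde F|\le|U_S|$ everywhere. If $\|x\|\ge6r$, then $W(x)\ge A\|x\|+Ar$, so $F_S(x)=\tilde F(x)$.

**Step 3: counting queries.** Let $S$ be uniformly random. The oracle returns $\tilde F(x)$ if $|\tilde F(x)-F_S(x)|\le\Delta$, and returns $F_S(x)$ otherwise.

A fixed point with $\|x\|<6r$ has at most $(6r/\nu)^2=(360P)^2$ entries exceeding $\nu$ in absolute value. By (12), the discrepancy can exceed $\Delta$ only if $S$ contains $j$ of these indices. For every fixed $x\in\mathbb R^d$, a union bound and (10) give

$$\mathbb P\big[|F_S(x)-\tilde F(x)|>\Delta\big]\le\Big(\frac{(360P)^2k}d\Big)^j\le\Big(\frac{33P^3}d\Big)^j.$$

Consider an algorithm with $N$ queries, where $N+1\le\frac\theta2(d/(33P^3))^j$. Fix its randomness and run it against $\tilde F$. Its queries and its output $\hat x$ do not depend on $S$. With probability at least $1-\theta/2$, the discrepancy is at most $\Delta$ at all these points.

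On that event, the true run is identical and $F_S(\hat x)\ge-\Delta$. By (11), the gap is then at least $(1+\theta)\epsilon$. The expected gap is at least $(1-\theta/2)(1+\theta)\epsilon>\epsilon$. ∎

**Corollary 1.** Suppose $h=0$, $\theta\le1/20$, and an integer $j\geq1$ satisfies

$$\frac{j-1}{1-12\theta}\le\tau\le(1-8\theta^2)j.$$

As $d\to\infty$, we have $Q=\Theta(d^j)$ if $\sigma=0$. In general, $Q=\Omega(d^j)$ and $Q=O(d^j\ln d)$. In particular, for every fixed non-integer $\tau>0$ and all sufficiently small $\epsilon/(LR^2)$,

$$\lim_{d\to\infty}\frac{\ln Q}{\ln d}=\Big\lceil\frac{2LR^2\Delta}{\epsilon^2}\Big\rceil.$$

*Proof.* Condition (8) reads $\sqrt{\tau/j}+4\Delta/\epsilon<1$. It follows from $\tau\le(1-8\theta^2)j<(1-4\theta^2)^2j$. The lower bound is Theorem 4. For fixed $\tau$, we have $\Delta/\epsilon=\tau\epsilon/(2LR^2)$, so $\theta\to0$ as $\epsilon/(LR^2)\to0$. ∎

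**Remark 2.**

- Fix an integer $j\ge1$ and a budget $d^\kappa$ with $j<\kappa<j+1$. Letting first $d\to\infty$ and then $\Delta\to0$, the best attainable accuracy is $(1+o(1))R\sqrt{2L\Delta/j}$. To leading order, $d^{1.99}$ queries achieve no more than $O(d\ln d)$.
- The constant $C_2$ is exponential in $K$. For $\sigma=0$ and $8\Delta\le\epsilon$, the greedy method of Maurey, Jones and Barron [3, 11] avoids this at the cost of a larger exponent. Take $j=\lceil4\tau\rceil$ and $t=8\Delta/\epsilon$. From $b$, move to the point $(1-t)b+(t/j)\sum_{l=1}^jv_l$, with $v_l\in\mathcal V$, whose returned value is smallest. Drawing the $v_l$ independently with mean $x^*$ shows that a gap $a$ becomes at most
$$(1-t)a+\frac{Lt^2R^2}{2j}+2\Delta\le(1-t)a+\tfrac34t\epsilon.$$
Starting at $0$ gives $Q\le(2d)^{\lceil4\tau\rceil}\lceil t^{-1}\ln(2LR^2/\epsilon)\rceil$.
- Combining the last bound with Theorem 4 yields $\ln Q=\Theta(\tau\ln d)$ with absolute constants, whenever $\sigma=0$, $\tau\ge1$, $\theta\le1/20$ and $d\ge P^4$.

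## 5 Concluding remarks

The dimension limit noticed in [13] belongs to the problem. At fine precision it lies at $N_0/\tau^2$, up to logarithms, and beyond it the complexity grows linearly in $d$. At coarser precision, the exponent of $d$ increases by one each time $2LR^2\Delta/\epsilon^2$ passes an integer, up to a transition window that vanishes with $\epsilon/(LR^2)$.

Our results are theoretical, and they leave three points unresolved. Theorems 1 and 2 differ by logarithmic factors. We do not determine the complexity inside the transition windows. Finally, the lower bounds involving $\Delta$ use worst-case errors, and need not hold for an oracle known to round every value correctly.

## Appendix A: Technical proofs

### A.1 Proof of Proposition 1

Initially $|\mathcal P|\le(2d+1)^m$, and each round-robin deletes one vector. The final disjoint family has at most $2K+1$ members. These facts give the first two claims. By maximality, the support of every surviving vector meets $C$.

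Let $v,v'$ have disjoint supports, and put $w=\delta(v-v')$. Then $\|w\|^2\le2j\delta^2$. Convexity bounds $F(b+w)$ from below and smoothness bounds $F(b-w)$ from above, giving

$$F(b+w)-F(b-w)\ge2\langle g,w\rangle-\frac L2\|w\|^2\ge2\delta\langle g,v-v'\rangle-2\bar\Delta.$$

With a correct comparison, $v$ therefore wins whenever

$$\langle g,v-v'\rangle>2\bar\Delta/\delta=\sqrt{2L\bar\Delta j}.$$

The same statement holds with $v$ and $v'$ exchanged.

Suppose a set $T$ with $|T|\le m$ has $\sum_{i\in T}|g_i|>\sqrt{2L\bar\Delta j}+j\lambda$. Choose $v\in\{0,\pm1\}^d$ with support $T$ and $\langle g,v\rangle=\sum_{i\in T}|g_i|$. This vector can lose only to a $v'$ with $\langle g,v'\rangle>j\lambda$.

By the Cauchy–Schwarz inequality, any such $v'$ has $\|g_{\operatorname{supp}(v')}\|^2>j\lambda^2\ge\lambda^2$. Since $\|g\|^2\le L^2R^2$, a round-robin contains at most $K$ such opponents. Thus $v$ is never deleted, and $T$ meets $C$. ∎

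### A.2 Proof of Lemma 2

It suffices to consider deterministic strategies. By Gram–Schmidt, we may take the measurement vectors $a^1,\dots,a^N$ to be orthonormal, with each $a^t$ determined by the earlier answers. Let $y\in\mathbb R^N$ be the vector of answers. For $i\in[d]$, set

$$v_i=(a^1_i,\dots,a^N_i),\qquad q_i=\|v_i\|^2,\qquad m_i=\langle v_i,y\rangle.$$

Then $\sum_iq_i=N$ and $\sum_im_i^2=\|y\|^2$.

Let $\mathbb P_0$ be the law of $y$ when all entries of $Z$ are independent standard normal variables. Under $\mathbb P_0$, $y\sim\mathcal N(0,I_N)$. Let $\mathbb P_i$ be the law of $y$ given $J=i$.

For a Gaussian vector, the conditional law of each adaptive measurement is the same as if the realized measurement vectors had been fixed in advance. Multiplying these conditional densities shows that, on $\{q_i<1\}$, the density of $\mathbb P_i$ is that of $\mathcal N(zv_i,I_N-v_iv_i^\top)$, evaluated with $v_i=v_i(y)$. Hence, on this set,

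$$\frac{d\mathbb P_i}{d\mathbb P_0}=\frac1{\sqrt{1-q_i}}\exp\Big(-\frac{m_i^2-2zm_i+z^2q_i}{2(1-q_i)}\Big). \tag{13}$$

Draw $i$ uniformly, and independently draw $y\sim\mathbb P_0$. Then $\mathbb E[q_i+m_i^2]=2N/d$. By Markov's inequality, with probability at least $0.9$,

$$q_i+m_i^2\le20N/d\le1/(400z^2).$$

On this event, $m_i^2+z^2q_i\le1/400$ and $2z|m_i|\le1/10$, so (13) is at least $0.94$. Under the same joint law, $\hat J=i$ has probability $1/d\le1/8000$. Changing measure gives

$$\mathbb P[\hat J\ne J]\ge0.94\,(0.9-1/8000)>0.84.\qquad∎$$

## References

[1] M. Ajtai, V. Feldman, A. Hassidim, J. Nelson. Sorting and selection with imprecise comparisons. *ACM Trans. Algorithms* 12, 2016.

[2] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory* 59, 2013.

[3] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.

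[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013. (Chapter 3, for the inequality on the cube used in Lemma 1.)

[5] T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory* 60, 2014.

[6] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.

[7] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.

[8] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory* 61, 2015.

[9] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.

[10] J.-B. Hiriart-Urruty, C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001. (For the duality between strong convexity and smoothness used in Theorem 4.)

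[11] L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* 20, 1992.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004. (For the inequalities (3).)

[13] H. Liu, Y. Yang. A dimension-insensitive algorithm for stochastic zeroth-order optimization. arXiv:2104.11283, 2021.

[14] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

[15] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

[16] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*, 2016.

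[17] W. Shao, S. Albayrak. Adaptive zeroth-order optimisation of nonconvex composite objectives. Preprint, 2022.

[18] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NIPS*, 2015.
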